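# Minimax Regret for $\epsilon$-Greedy Allocation in Nonparametric Bandits with Arm- and Covariate-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

The time needed to observe a reward often depends on the action taken and on who received it. We determine, up to constant factors, the minimax regret of nonparametric contextual bandits for every joint law of the covariates and delays. Delays may be infinite, dependent over time, and dependent on the arm and the covariate. One $\epsilon$-greedy type strategy, with local bandwidths and local exploration probabilities, attains this regret for all such laws without knowing the law or the horizon. The lower bound holds even for strategies that are told all covariates and delays in advance.

## 1 Introduction

In a contextual bandit problem, a learner sees a covariate, pulls one of several arms, and learns the reward of that arm only. Treatment allocation is the standard example. Nonparametric versions were studied through randomized allocation by Yang & Zhu (2002) and Qian & Yang (2016). Rigollet & Zeevi (2010) and Perchet & Rigollet (2013) found the minimax rates for regular covariate densities, and Slivkins (2014) and Reeve et al. (2018) treated metric spaces. These works assume immediate rewards. In a trial, however, one treatment may act more slowly than another, and some groups of patients may never return for follow-up.

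For bandits without covariates, Joulani et al. (2013) analyzed random delays. Manegueu et al. (2020) and Lancewicki et al. (2021) let the delay distribution depend on the arm, and Guinet et al. (2022) studied arm-dependent censoring. Recently, Schlisselberg et al. (2026) obtained near-optimal bounds for linear bandits with arm-dependent delays. Liu et al. (2026) bounded the regret over a continuum of arms in terms of the total delay.

With covariates, Dudík et al. (2011) and Levy et al. (2025) considered delays for general policy or function classes, and Jiang & Ma (2024) studied batched nonparametric bandits. Arya & Yang (2020; 2021) proved consistency of randomized allocation under unbounded delays. Closest to our work is Anonymous (n.d.), hereafter [A]. It bounds the regret of two $\epsilon$-greedy strategies in terms of the expected number $q(n)$ of rewards observed by time $n$. For $\kappa$-Hölder rewards in dimension $d$, the per-round rate is $q(n)^{-\kappa/(3\kappa+d)}$, up to logarithms. There, the covariates are i.i.d. with a density bounded below, and the delays are independent of each other, of the arms and of the covariates. Dependence on arms and covariates is left open.

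**Contribution:** We remove these assumptions and obtain a sharp rate.

- Theorem 1 bounds the regret, in expectation and with high probability, for every realization of the covariates and delays.
- Theorem 2 identifies the minimax regret for every law of the covariates and delays, and shows that our strategy attains it. The two bounds differ by a factor depending only on the number of arms, the dimension and the noise level.
- In the setting of [A], the exponent improves to $\kappa/(2\kappa+d)$. When delays depend on the covariate, the total number of observed rewards no longer determines the regret.

To our knowledge, no earlier result gives matching bounds for each delay mechanism in this problem, even up to logarithms.

**Organization:** Section 2 gives the model, Section 3 the strategy, and Section 4 the estimator and assumptions. The main results are in Section 5, with explicit rates and comparisons in Section 6. All proofs are in the supplementary material.

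## 2 Problem setup

There are $\ell\ge2$ arms. In round $j$ the learner sees $X_j\in[0,1]^d$ and pulls an arm $I_j$. Arm $i$ would yield
$$Y_{ij}=f_i(X_j)+\epsilon_{ij},$$
where $f_i:[0,1]^d\to[0,1]$ is measurable and unknown. If $I_j=i$, this reward is delivered, labelled with $j$, at the end of round $j+d_{ij}$, where $d_{ij}\in\{0,1,\dots,\infty\}$. Real-valued visiting times, as in [A], are covered by measuring delays in visits.

We call $\mathcal D=(X_j,d_{1j},\dots,d_{\ell j})_{j\ge1}$ the *design*. It is drawn before play begins, and **its law is arbitrary**. In particular, it may be deterministic. The learner's random numbers are independent of the design and the errors.

Put $\Delta_i=\max_a f_a-f_i$. The regret of a strategy $\eta$ is $R_N(\eta)=\sum_{n\le N}\Delta_{I_n}(X_n)$.

Let $w:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and subadditive, with $w(0)=0$. Then $\rho(x,y)=w(\|x-y\|_\infty)$ is a pseudometric. Let $\mathcal F_w$ be the class of $g:[0,1]^d\to[0,1]$ with $|g(x)-g(y)|\le\rho(x,y)$. The choice $w(s)=s^\kappa$, $0<\kappa\le1$, gives a Hölder class.

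## 3 The proposed strategy

The strategy $\eta$ uses estimates $\hat f_{i,n}$ and bandwidths $h_{i,n}$, defined in Section 4, and an exponent $p\ge4$. One may take $p=4$ everywhere except in Corollary 1(c).

---

**Algorithm 1** Locally randomized allocation. For $n=1,2,\dots$:

1. *Estimate.* Observe $X_n$. For each arm compute $\hat f_i=\hat f_{i,n}(X_n)$ and $h_i=h_{i,n}(X_n)$.
2. *Find the leader.* Let $\hat\imath=\hat\imath_n$ be the first index maximizing $\hat f_i$.
3. *Pull.* Choose each $i\ne\hat\imath$ with probability
$$\pi_{i,n}=\frac1\ell\min\Big\{1,\Big(\frac{h_i+h_{\hat\imath}}{\hat f_{\hat\imath}-\hat f_i}\Big)^p\Big\},\tag{1}$$
where the minimum is $1$ if the denominator vanishes. The leader gets the remaining probability $\pi_{\hat\imath,n}\ge1/\ell$.

---

Exploring according to estimated gaps goes back at least to Abe & Long (1999); see also Foster & Rakhlin (2020). The polynomial decay in (1) has a specific purpose here. All the information about an arm at $x$ may have to come from neighbouring points, so exploration must not stop abruptly at those points.

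## 4 Regression estimator

Define
$$J_{i,n}(x,r)=\{j: j+d_{ij}<n,\ \rho(X_j,x)\le r\},\qquad M_{i,n}(x,r)=|J_{i,n}(x,r)|.$$
Thus $M_{i,n}$ counts the nearby rewards that would be available had arm $i$ always been pulled. It depends only on the design. The learner observes the smaller count
$$Z_{i,n}(x,r)=|\{j\in J_{i,n}(x,r):I_j=i\}|.$$

Fix $L\ge\log(2\ell)$ and put $K=4(1+v^2+c)L$, with $v,c$ as in Assumption 1 below. Let $h_{i,n}(x)$ be the smallest $R\in\{\frac12,\frac14,\dots\}$ with $Z_{i,n}(x,R)\ge KR^{-2}$. Let $\hat f_{i,n}(x)$ be the average of the first $\lceil KR^{-2}\rceil$ of these rewards to be delivered, truncated to $[0,1]$. Ties in delivery time are broken by round. If no such $R$ exists, set $h_{i,n}(x)=1$ and $\hat f_{i,n}(x)=1/2$.

This is a uniform-kernel estimator that balances bias and variance locally, as in Kpotufe (2011) and Reeve et al. (2018). Rounding $r$ up to a power of two gives, for every $r>0$,
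$$Z_{i,n}(x,r)\ge Kr^{-2}\ \Longrightarrow\ h_{i,n}(x)<2r.\tag{2}$$
By inclusion of balls, (2) implies
$$h_{i,n}(x)<2\{h_{i,j}(y)+\rho(x,y)\}\qquad(j\le n).\tag{3}$$

### 4.1 Assumptions

**Assumption 1.** *Given $\mathcal D$, the errors are independent and centred. There are $v,c>0$ with $E(|\epsilon_{ij}|^k\mid\mathcal D)\le k!\,v^2c^{k-2}/2$ for all integers $k\ge2$.*

This is the moment condition used in [A]. Normal errors with variance $\sigma^2$ satisfy it with $v=c=\sigma$.

**Assumption 2.** *For some $A\ge1$ and $b\ge0$, $|f_i(x)-f_i(y)|\le A\rho(x,y)+b$ for all $i,x,y$.*

The strategy does not use $A$ or $b$. The main case is $f_i\in\mathcal F_w$, where $A=1$ and $b=0$. The general form allows $w$ to be misspecified. For example, if $w(s)>0$ for $s>0$, then any continuous $f_i$ satisfy it for every $b>0$ and some $A$.

## 5 Finite-time results

**Definition 1** (Resolution). *For $k\ge1$, let*
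$$\psi_{i,n}(x;k)=\min\big\{1,\ \inf\{r>0:M_{i,n}(x,r)\ge kr^{-2}\}\big\},\qquad\psi_n(x;k)=\max_i\psi_{i,n}(x;k).$$
*We omit $k$ when $k=1$.*

This is the familiar pointwise regression rate for an irregular design (Gaïffas, 2005; Schmidt-Hieber & Zamolodtchikov, 2024), computed from the rewards that could have arrived. The count $M_{i,n}(x,\cdot)$ is nondecreasing, right-continuous and less than $n$. So the infimum is attained when $\psi_{i,n}(x;k)<1$, and
$$n^{-1/2}\le\psi_{i,n}(x;k)\le\sqrt k\,\psi_{i,n}(x),\qquad\psi_{i,n}(x;K)\le h_{i,n}(x).\tag{4}$$

In Lemmas 1–4, Assumptions 1 and 2 hold, $n\le N$, and probabilities are conditional on $\mathcal D$. Put $\Gamma_i=\Delta_i+8b$ and
$$\mathcal E_n(x,\lambda)=\big\{|\hat f_{i,n}(x)-f_i(x)|\le\lambda h_{i,n}(x)+\Gamma_i(x)/4\ \text{ for all }i\big\},$$
$$F(\lambda)=\sup_{n\le N,\;x}P\big(\mathcal E_n(x,\lambda)^c\big).$$

**Lemma 1.** *For $\lambda\ge2A$ and $R\in\{\frac12,\frac14,\dots\}$,*
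$$P\Big(h_{i,n}(x)=R,\ |\hat f_{i,n}(x)-f_i(x)|>\lambda R+\frac{\Gamma_i(x)}4\Big)\le2\exp\Big\{-L\Big(\lambda+\frac{\Gamma_i(x)}{4R}\Big)\Big\}.$$

**Lemma 2.** *Let $\lambda\ge2A$ and $r>0$ satisfy*
$$M_{i,n}(x,r)\ge K\ell(4\lambda)^{p+1}r^{-2}.\tag{5}$$
*Then $P\big(h_{i,n}(x)>4r+2\Gamma_i(x)/\lambda\big)\le2F(\lambda)+e^{-L\lambda}$.*

**Lemma 3.** *There is $\lambda_*\ge4$, depending only on $p$, such that $F(\lambda)\le e^{-L\lambda/2}$ for all $\lambda\ge\lambda_*A$.*

Lemma 3 is the main step. The bandwidth depends on past errors, and a union bound over all its values would introduce a factor growing with $N$. We avoid this by combining Lemmas 1 and 2 into a recursion that bounds $F(\lambda)$ in terms of $F(2\lambda)$.

**Lemma 4.** *Let $\lambda\ge8\lambda_*A$, and suppose (5) holds at $x=X_n$ for every arm. With probability at least $1-2e^{-L-\lambda/32}$, every arm with $\Delta_i(X_n)\ge4\lambda r+40b$ has $\pi_{i,n}\le\ell^{-1}(20/\lambda)^p$.*

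From now on, $C$ denotes constants depending only on $p$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and put*
$$U_n=A^{(p+3)/2}\,\psi_n(X_n;K\ell)+b.$$

*(a) For every $n$, $E\big(\Delta_{I_n}(X_n)\mid\mathcal D\big)\le CU_n$.*

*(b) If also $L\ge\log(4N/\delta)$, where $0<\delta<1$, then with probability at least $1-\delta$ given $\mathcal D$,*
$$R_N(\eta)\le C\sum_{n\le N}U_n+\log(2/\delta).$$

For $f_i\in\mathcal F_w$, each round thus costs at most a multiple of the estimation error under full sampling of every arm. No separate term for randomization or initialization appears.

To describe the minimax regret, define
$$\Psi_N=\sup_{g\in\mathcal F_w}E\sum_{n\le N}g(X_n)\,\mathbf 1\{g(X_n)\le\psi_n(X_n)\}.\tag{6}$$
Here $g$ represents the gap between two arms, and it is paid for as long as it is too small to detect.

**Theorem 2.** *For every law of $\mathcal D$, every modulus $w$ and every $N$, the following hold.*

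*(a) Under Assumption 1, for all $f_1,\dots,f_\ell\in\mathcal F_w$,*
$$E R_N(\eta)\le C\ell\sqrt{K\ell}\;\Psi_N.$$

*(b) Let the errors be i.i.d. $N(0,\sigma^2)$ and independent of $\mathcal D$. Every strategy $\eta'$, even one given $\mathcal D$ in advance, satisfies*
$$\sup_{f_1,\dots,f_\ell\in\mathcal F_w}E R_N(\eta')\ge\frac{\min(\sigma,1)}{80\cdot2^d\,\ell}\;\Psi_N.$$

With $p=4$ and $L=\log(2\ell)$, the strategy uses neither $N$ nor the law of $\mathcal D$, and the two bounds differ by a factor depending only on $\ell$, $d$ and $\sigma$.

*Remark 1:* Taking the constants $g=2^{-k}$, $0\le k<1+\frac12\log_2N$, in (6) and using (4) gives
$$\Psi_N\le\sum_{n\le N}E\psi_n(X_n)\le(4+\log_2N)\Psi_N.$$

## 6 Comparison and discussion

We now specialize in order to obtain explicit rates. Throughout, Assumption 1 holds and $f_i\in\mathcal F_w$. We take $L=\log(2\ell)$ unless stated otherwise, and "minimax" refers to normal errors. Constants hidden in $\lesssim$ and $\asymp$ do not depend on $N$.

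**Lemma 5.** *Suppose the vectors $(X_j,d_{1j},\dots,d_{\ell j})$ are independent across $j$. Define $\bar\psi_n$ and $\bar\Psi_N$ as $\psi_n$ and $\Psi_N$, with $\mu_{i,n}=EM_{i,n}$ in place of $M_{i,n}$. Then $\frac38\bar\Psi_N\le\Psi_N\le3\ell\,\bar\Psi_N$.*

**Assumption 3.** *These vectors are independent across $j$, the $X_j$ have a common density with values in $[\underline c,\bar c]\subset(0,\infty)$, and $w(s)=s^\kappa$.*

The delays may still depend on the round, the arm and the covariate. Put $\theta=\kappa/(2\kappa+d)$, $\nu=d/\kappa$, and
$$q(n)=\min_i\inf_x\sum_{j<n}P(j+d_{ij}<n\mid X_j=x).$$

**Corollary 1.** *Suppose Assumption 3 holds.*

*(a) $ER_N(\eta)\lesssim\max_{n\le N}n\,(1+q(n))^{-\theta}$. This is the minimax order whenever each $d_{ij}$ is independent of $X_j$.*

*(b) With $L=\log(4\ell N/\delta)$, with probability at least $1-2\delta$,*
$$R_N(\eta)\le C\sum_{n\le N}\min\Big\{1,\Big(\frac{2K\ell}{\underline c\,q(n)}\Big)^\theta\Big\}+\log(2/\delta).$$

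*(c) Suppose $P(0<\Delta_i(X_1)\le t)\le C_0t^\alpha$ for all $i$ and $t>0$, where $0<\alpha\le\nu$. If $p>(\nu+1)(\nu+3)$, then $ER_N(\eta)\lesssim\sum_{n\le N}(1+q(n))^{-\theta(1+\alpha)}$.*

*Remark 2:* For $d=\kappa=1$ and $q(n)\asymp\sqrt n$, [A] reports the rates $\tilde O(N^{7/8})$ and $\tilde O(N^{15/16})$ for its two strategies. The minimax order is $N^{5/6}$. If all conditional median delays are at most $m$, then $q(n)\ge(n-1-m)/2$, and (a) gives $N^{1-\theta}+m$. Without delays, (c) recovers the rate in $N$ of Perchet & Rigollet (2013).

**Corollary 2.** *Let the $X_j$ be i.i.d. uniform and $w(s)=s^\kappa$. Let $d_{1j}=\lceil X_{j,1}^{-\beta}\rceil$, where $\beta>0$ and $X_{j,1}$ is the first coordinate of $X_j$. Let the other arms have no delay. Then the minimax regret, attained by $\eta$, has order*
$$N^{1-\min\{\theta,\,(1+\kappa)/\beta\}}.$$

*Remark 3:* In this example, every strategy receives $n-o(n)$ rewards in expectation by time $n$, whatever $\beta$ is. Yet the regret exponent tends to $1$ as $\beta\to\infty$. A bound based only on the total number of observed rewards therefore cannot describe covariate-dependent delays.

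## 7 Conclusion

An $\epsilon$-greedy type strategy with local bandwidths and exploration probabilities is minimax optimal up to constants for every law of the covariates and delays. Three limitations remain.

- The constants in Theorem 2 do not match in $\ell$ or $d$.
- Optimality requires knowing $w$ and bounds on the noise. Adaptation to unknown smoothness has a price even without delays (Gur et al., 2022).
- We do not cover delays that react to earlier actions, or that bias the observed rewards.

## References

- Abe, N., Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Anonymous (n.d.) [A]. Regret rates for $\epsilon$-greedy strategies for non-parametric bandits with delayed rewards. Manuscript.
- Arya, S., Yang, Y. (2020). Randomized allocation with nonparametric estimation for contextual multi-armed bandits with delayed rewards. arXiv:1902.00819.
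- Arya, S., Yang, Y. (2021). To update or not to update? Delayed nonparametric bandits with randomized allocation. arXiv:2005.13078.
- Dudík, M., et al. (2011). Efficient optimal learning for contextual bandits. arXiv:1106.2369.
- Foster, D., Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. arXiv:math/0410354.
- Guinet, G., Amin, S., Jaillet, P. (2022). Effective dimension in bandit problems under censorship. arXiv:2302.06916.
- Gur, Y., Momeni, A., Wager, S. (2022). Smoothness-adaptive contextual bandits. arXiv:1910.09714.
- Jiang, R., Ma, C. (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.
- Joulani, P., György, A., Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.
- Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. arXiv:1110.4300.
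- Lancewicki, T., Segal, S., Koren, T., Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*.
- Levy, O., et al. (2025). Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. arXiv:2510.09127.
- Liu, Y., Chen, Y., Huang, L. (2026). Lipschitz bandits with arbitrary feedback delays. arXiv:2608.15036.
- Manegueu, A. G., Vernade, C., Carpentier, A., Valko, M. (2020). Stochastic bandits with arm-dependent delays. arXiv:2006.10459.
- Perchet, V., Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* 41.
- Qian, W., Yang, Y. (2016). Kernel estimation and model combination in a bandit problem with covariates. *JMLR* 17.
- Reeve, H., Mellor, J., Brown, G. (2018). The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. arXiv:1803.00316.
- Rigollet, P., Zeevi, A. (2010). Nonparametric bandits with covariates. arXiv:1003.1630.
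- Schlisselberg, O., Zhang, M., Mansour, Y. (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Schmidt-Hieber, J., Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.
- Slivkins, A. (2014). Contextual bandits with similarity information. arXiv:0907.3986.
- Yang, Y., Zhu, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Ann. Statist.* 30.

# Supplementary material

## S1 Proof of Lemmas

Given $\mathcal D$, the sets $J_{i,n}(x,r)$ are deterministic. We repeatedly use $K\ge L\ge1$ and $2\ell\le e^L$.

*Proof of Lemma 1.* As in Joulani et al. (2013), we order rewards by arrival. List $J_{i,n}(x,R)$ as $j_1,\dots,j_M$ in increasing lexicographic order of $(j+d_{ij},j)$. Let $\mathcal G_k$ be generated by the learner's random numbers and all errors except $\epsilon_{ij_{k+1}},\dots,\epsilon_{ij_M}$.

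By induction on $j$, the action $I_j$ is a function of the random numbers and of the errors $\epsilon_{as}$ with $s+d_{as}<j$. For $k'\ge k$ we have $j_{k'}+d_{ij_{k'}}\ge j_k$. Hence $I_{j_k}$ is $\mathcal G_{k-1}$-measurable.

Put $m=\lceil KR^{-2}\rceil$. Let $\xi_k$ indicate that $I_{j_k}=i$ and that fewer than $m$ of $I_{j_1},\dots,I_{j_{k-1}}$ equal $i$. Then $\xi_k$ is $\mathcal G_{k-1}$-measurable and $\sum_k\xi_k\le m$, while $\epsilon_{ij_k}$ is independent of $\mathcal G_{k-1}$.

Expanding the exponential, Assumption 1 gives $Ee^{s\epsilon_{ij}}\le e^{\varphi(s)}$ for $|s|<1/c$, where $\varphi(s)=s^2v^2/\{2(1-c|s|)\}$. Put $S=\sum_k\xi_k\epsilon_{ij_k}$. Successive conditioning gives $E\exp\{sS-\varphi(s)\sum_k\xi_k\}\le1$, so $Ee^{sS}\le e^{m\varphi(s)}$. Taking $s=\pm u/(v^2+cu)$ yields
$$P(|S|>mu)\le2\exp\Big\{-\frac{mu^2}{2(v^2+cu)}\Big\}.$$

Let $z=\lambda/2+\Gamma_i(x)/(8R)\ge1$. On the event in the lemma, the untruncated average has error greater than $2zR$. Its bias is at most $AR+b\le zR$, so $|S|>mzR$. For $u=zR$,
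$$\frac{mu^2}{2(v^2+cu)}\ge\frac{Kz}{2(v^2+c)}\ge2Lz.\qquad\square$$

*Proof of Lemma 2.* Since $h_{i,n}\le1$, we may assume $r\le1$. Let $H$ be the event in question and $J=J_{i,n}(x,r)$.

On $H$, (3) gives $h_{i,j}(X_j)>r+\Gamma_i(x)/\lambda$ for every $j\in J$. Assumption 2 gives
$$\Gamma_i(X_j)\le\Gamma_i(x)+2Ar+2b\le\tfrac54\Gamma_i(x)+\lambda r.$$
Together these imply $\frac54\Gamma_i(X_j)\le2\lambda h_{i,j}(X_j)$.

Suppose that $\mathcal E_j(X_j,\lambda)$ also holds, and let $a=\hat\imath_j$. With all quantities evaluated at round $j$ and point $X_j$,
$$\hat f_a-\hat f_i\le\Gamma_i-\Gamma_a+\lambda(h_a+h_i)+\tfrac14(\Gamma_a+\Gamma_i)\le3\lambda(h_a+h_i).$$
Hence $\pi_{i,j}\ge\ell^{-1}(3\lambda)^{-p}$. This holds also when $a=i$.

By Markov's inequality, with probability at least $1-2F(\lambda)$ the event $\mathcal E_j(X_j,\lambda)$ holds for at least half of the $j\in J$. If this and $H$ both occur, then (5) gives
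$$\Pi:=\sum_{j\in J}\pi_{i,j}\ge2K\lambda(4/3)^pr^{-2}\ge4K\lambda r^{-2}.$$
On $H$, (2) gives $Z:=\sum_{j\in J}\mathbf 1\{I_j=i\}<Kr^{-2}$. Thus $\Pi/2-Z\ge L\lambda$.

Given the first $j-1$ rounds, $e^{-\mathbf 1\{I_j=i\}}$ has mean $1-(1-e^{-1})\pi_{i,j}\le e^{-\pi_{i,j}/2}$. Since $J$ is deterministic, $Ee^{\Pi/2-Z}\le1$. Therefore $P(\Pi/2-Z\ge L\lambda)\le e^{-L\lambda}$. $\square$

*Proof of Lemma 3.* Choose $\lambda_*\ge4$ so that
$$14+(p+1)\log_2(8\lambda)\le2e^{\lambda/2-2}\qquad\text{for all }\lambda\ge\lambda_*.$$
Fix $\lambda\ge\lambda_*A$ and $i,n,x$. Write $h=h_{i,n}(x)$, $\Gamma=\Gamma_i(x)$, $u=\psi_{i,n}(x;K)$ and $T=\{\ell(8\lambda)^{p+1}\}^{1/2}$. We bound the probability that arm $i$ violates $\mathcal E_n(x,\lambda)$. A violation is impossible when $h=1$, so by (4) we may assume $u<1$.

Then $M_{i,n}(x,Tu)\ge Ku^{-2}$, which is (5) for the pair $(2\lambda,Tu)$. By Lemma 2 and (4), outside an event of probability at most $2F(2\lambda)+e^{-2L\lambda}$,
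$$u\le h\le4Tu+\Gamma/\lambda.$$
In that case, either $h\in[u,8Tu]$ or $h\le\Gamma$.

The first range contains at most $4+\log_2T$ powers of two, and by Lemma 1 each contributes at most $2e^{-L\lambda}$. In the second range, the successive powers of two $R$ satisfy $\Gamma/R\ge1,2,4,\dots$. Together they contribute at most
$$2e^{-L\lambda}\sum_{k\ge0}e^{-2^k/4}\le4e^{-L\lambda}.$$
Summing over the arms gives
$$F(\lambda)\le\ell\{13+\log_2\ell+(p+1)\log_2(8\lambda)\}e^{-L\lambda}+2\ell F(2\lambda).$$
The coefficients of $e^{-L\lambda}$ and of $F(2\lambda)$ are both at most
$$\ell^2\{14+(p+1)\log_2(8\lambda)\}\le\tfrac14e^{2L}\cdot2e^{L(\lambda/2-2)}=\tfrac12e^{L\lambda/2}.$$
So $G(\lambda)=e^{L\lambda/2}F(\lambda)$ satisfies $G(\lambda)\le\frac12+\frac12G(2\lambda)$.

Estimation errors are at most $1$ and bandwidths are at least $N^{-1/2}$. Hence $G(\lambda)=0$ for $\lambda\ge\sqrt N$. Iterating the recursion gives $G(\lambda)\le1$. $\square$

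*Proof of Lemma 4.* Evaluate everything at round $n$ and point $X_n$. By Lemmas 2 and 3, the event $\mathcal E_n(X_n,\lambda/8)$ and the bounds $h_a\le4r+2\Gamma_a/\lambda$ for all $a$ hold together, except with probability at most
$$e^{-L\lambda/16}+3\ell e^{-L\lambda/2}\le2e^{-L\lambda/16}\le2e^{-L-\lambda/32}.$$
Here we used $\lambda\ge32$. When they hold, $|\hat f_a-f_a|\le(\lambda r+\Gamma_a)/2$ for all $a$.

Put $u=\lambda r+12b$. An optimal arm has $\Gamma=8b$, and its estimate is at most $\hat f_{\hat\imath}$. Hence, for all $a$,
$$\hat f_{\hat\imath}-\hat f_a\ge\Gamma_a/2-u,\qquad h_a\le(4u+2\Gamma_a)/\lambda.$$
Taking $a=\hat\imath$ gives $\Gamma_{\hat\imath}\le2u$ and $h_{\hat\imath}\le8u/\lambda$.

If $\Delta_i\ge4\lambda r+40b$, then $\Gamma_i\ge4u$. It follows that $i\ne\hat\imath$, that $\hat f_{\hat\imath}-\hat f_i\ge\Gamma_i/4$, and that $h_i+h_{\hat\imath}\le5\Gamma_i/\lambda$. Substituting in (1) completes the proof. $\square$

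*Proof of Lemma 5.* Each $M_{i,n}(x,r)$ is a sum of independent indicators. For such a sum $M$ with mean $\mu$, Chernoff's bound states that $P(M\le(1-t)\mu)\le e^{-t^2\mu/2}$ for $0<t<1$. Also, $X_n$ is independent of the function $\psi_n$. Fix $x$ and put $u=\bar\psi_n(x)$.

Some arm $i$ has $\mu_{i,n}(x,r)<r^{-2}$ for all $r<u$, so $\mu_{i,n}(x,u/2)\le u^{-2}$. The event $\psi_n(x)<u/2$ forces $M_{i,n}(x,u/2)\ge4u^{-2}$, and so has probability at most $1/4$. Using $g/2$ in (6) gives $\Psi_N\ge\frac38\bar\Psi_N$.

For $k\ge1$, the event $\psi_n(x)>2^ku$ is empty unless $u^{-2}>4^k$. In that case $\mu_{i,n}(x,u)\ge u^{-2}$ for all $i$, and the event forces $M_{i,n}(x,u)\le u^{-2}/4$ for some $i$. Its probability is therefore at most $\ell e^{-4^{k-1}}$. Now
$$\mathbf 1\{g\le\psi_n\}\le\mathbf 1\{g\le2\bar\psi_n\}+\sum_{k\ge1}\mathbf 1\{\psi_n>2^k\bar\psi_n\}\,\mathbf 1\{g\le2^{k+1}\bar\psi_n\}.$$
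Since $2^{-k-1}g\in\mathcal F_w$ for $k\ge0$, we obtain
$$\Psi_N\le\Big(2+\ell\sum_{k\ge1}2^{k+1}e^{-4^{k-1}}\Big)\bar\Psi_N\le3\ell\,\bar\Psi_N.\qquad\square$$

## S2 Proof of Theorems

*Proof of Theorem 1.* Fix $n$, and write $\psi=\psi_n(X_n;K\ell)$ and $\Delta_i=\Delta_i(X_n)$. For $k\ge0$ put
$$\lambda_k=2^{k+3}\lambda_*A,\qquad t_k=(4\lambda_k)^{(p+3)/2}\psi+40b.$$
If $\psi<1$, then (5) holds for all arms with $\lambda=\lambda_k$ and $r=(4\lambda_k)^{(p+1)/2}\psi$. By Lemma 4, except with probability at most $2e^{-L-\lambda_k/32}$,
$$\pi_{i,n}\le\ell^{-1}(20/\lambda_k)^p\quad\text{for all $i$ with }\Delta_i\ge t_k.\tag{7}$$
If $\psi=1$, then $t_k>1$ and (7) is vacuous. Since $2e^{-L}\le1/\ell$, in both cases
$$P(I_n=i\mid\mathcal D)\le C\ell^{-1}\lambda_k^{-p}\quad\text{whenever }\Delta_i\ge t_k.\tag{8}$$
Because $t_k\to\infty$ and $(p+3)/2<p$, we also have
$$\Delta_i\le t_0+\sum_{k\ge0}t_{k+1}\mathbf 1\{\Delta_i\ge t_k\},\qquad t_0+\sum_{k\ge0}t_{k+1}\lambda_k^{-p}\le CU_n.\tag{9}$$
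Part (a) follows from (8) and (9).

For (b), note that $\lambda_k/32\ge2^k$. So (7) holds for all $n\le N$ and all $k$, except with probability at most $2Ne^{-L}\sum_{k\ge0}e^{-2^k}\le\delta/2$. When it does, (9) gives
$$V:=\sum_{n\le N}\sum_i\pi_{i,n}\Delta_i(X_n)\le C\sum_{n\le N}U_n.$$
Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives $E(e^{R_N(\eta)-2V}\mid\mathcal D)\le1$. Hence $R_N(\eta)\le2V+\log(2/\delta)$, except with probability at most $\delta/2$. $\square$

*Proof of Theorem 2(a).* Keep the notation above, with $A=1$ and $b=0$. By (4), $t_k\le B_k\psi_n(X_n)$, where $B_k=(4\lambda_k)^{(p+3)/2}\sqrt{K\ell}\ge2$. The function $\Delta_i/B_k$ lies in $\mathcal F_w$, so (6) gives
$$E\sum_{n\le N}\Delta_i(X_n)\,\mathbf 1\{\Delta_i(X_n)\le B_k\psi_n(X_n)\}\le B_k\Psi_N.$$
By (8), in each round,
$$\Delta_iP(I_n=i\mid\mathcal D)\le\Delta_i\mathbf 1\{\Delta_i\le t_0\}+C\sum_{k\ge0}\lambda_k^{-p}\Delta_i\mathbf 1\{\Delta_i\le t_{k+1}\}.$$
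Sum over $i$ and $n$ and take expectations:
$$ER_N(\eta)\le\ell\Big(B_0+C\sum_{k\ge0}\lambda_k^{-p}B_{k+1}\Big)\Psi_N\le C\ell\sqrt{K\ell}\,\Psi_N.\qquad\square$$

*Proof of Theorem 2(b).* We use Assouad's method, as did Rigollet & Zeevi (2010), with bumps whose heights follow a given $g\in\mathcal F_w$.

**Cells.** For $k\ge0$ let $S_k=\{2^{-k-1}<g\le2^{-k}\}$ and $u_k=2^{-k-4}$. If $w(1)>2u_k$, choose $s_k$ with $w(s_k)=2u_k$ and cut $S_k$ into cells by the cubes $s_k(z+[0,1)^d)$, $z\in\mathbb Z^d$. Otherwise keep $S_k$ as one cell, with $z=0$. Discard empty cells, and colour each remaining cell by $(k,z)$ modulo $2$.

For a cell $Q\subset S_k$ put $u_Q=u_k$. Then $Q$ has $\rho$-diameter at most $2u_Q$, and $8u_Q<g\le16u_Q$ on $Q$. Distinct cells of the same colour satisfy
$$\rho(Q,Q')\ge u_Q+u_{Q'}.\tag{10}$$
Indeed, two such cells at level $k$ are at sup-norm distance at least $s_k$. If their levels are $k$ and $k'\ge k+2$, the values of $g$ on them differ by at least $4u_k$.

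There are at most $2^{d+1}$ colours, and $\psi_n=\max_i\psi_{i,n}$. Hence some colour class $\mathcal Q$ and some arm $i$ satisfy
$$E\sum_{n\le N}g(X_n)\mathbf 1\Big\{X_n\in\bigcup\mathcal Q,\ g(X_n)\le\psi_{i,n}(X_n)\Big\}\ge\frac1{2^{d+1}\ell}\,E\sum_{n\le N}g(X_n)\mathbf 1\{g(X_n)\le\psi_n(X_n)\}.\tag{11}$$

**Reward functions.** For $Q\in\mathcal Q$ let $\phi_Q(x)=(u_Q-\rho(x,Q))_+$. Suppose $Q\ne Q'$, $\phi_Q(x)>0$ and $\phi_{Q'}(y)>0$. Then (10) gives $\phi_Q(x)+\phi_{Q'}(y)\le\rho(x,y)$. So the sets $\{\phi_Q>0\}$ are disjoint, and every signed sum of the $\phi_Q$ is $1$-Lipschitz for $\rho$.

Draw independent uniform signs $\omega_Q$, independently of everything else, and let $\sigma_0=\min(\sigma,1)$. Set
$$f_i=\tfrac12+\sigma_0\sum_{Q\in\mathcal Q}\omega_Q\phi_Q,\qquad f_a=\tfrac12\quad(a\ne i).$$
All these functions belong to $\mathcal F_w$.

**Testing.** Condition on $\mathcal D$. Consider a round with $X_n\in Q\in\mathcal Q$ and $g(X_n)\le\psi_{i,n}(X_n)$, and condition also on all signs except $\omega_Q$. Since $8u_Q<\psi_{i,n}(X_n)$, we have $M_{i,n}(X_n,8u_Q)<(8u_Q)^{-2}$. The set $\{\phi_Q>0\}$ lies within $\rho$-distance $3u_Q$ of $X_n$.

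The action $I_n$ is a function of $\mathcal D$, the random numbers, and the independent normal variables $Y_{aj}$ with $j+d_{aj}<n$. Flipping $\omega_Q$ changes the means of fewer than $(8u_Q)^{-2}$ of these variables, each by at most $2\sigma_0u_Q$. The Kullback–Leibler divergence between the two laws is therefore at most
$$(8u_Q)^{-2}\,\frac{(2\sigma_0u_Q)^2}{2\sigma^2}\le\frac1{32}.$$
By Pinsker's inequality, their total variation distance is at most $1/8$.

The round costs $\sigma_0u_Q$ if $\omega_Q=1$ and $I_n\ne i$, or if $\omega_Q=-1$ and $I_n=i$. Its expected cost is thus at least $\frac7{16}\sigma_0u_Q\ge\sigma_0g(X_n)/40$.

Sum over the rounds, average over $\mathcal D$, and apply (11). The worst-case regret is at least the average over the signs. Taking the supremum over $g$ proves (b). $\square$

## S3 Proof of Corollaries

*Proof of Corollary 1.* Put $\zeta_n=(1+q(n))^{-\theta}$, which is nonincreasing, and note that $\theta=1/(\nu+2)$. A $\rho$-ball of radius $r\le1$ in the cube has volume between $r^\nu$ and $2^dr^\nu$. Hence
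$$\mu_{i,n}(x,r)\ge\underline c\,q(n)\,r^\nu.\tag{12}$$

(a) By (12), $\bar\psi_n\le C_1\zeta_n$ for a constant $C_1$. For every $y\ge0$, monotonicity gives
$$y\,|\{n\le N:y\le C_1\zeta_n\}|\le C_1\max_{n\le N}n\zeta_n.$$
Thus $\bar\Psi_N\lesssim\max_{n\le N}n\zeta_n$.

If each $d_{ij}$ is independent of $X_j$, the arm attaining $q(n)$ has $\mu_{i,n}(x,r)\le2^d\bar c\,q(n)r^\nu$. Hence $\bar\psi_n\gtrsim\zeta_n$ everywhere, and constant functions $g$ give $\bar\Psi_N\gtrsim\max_{n\le N}n\zeta_n$. Now apply Lemma 5 and Theorem 2.

(b) Let $r=\{2K\ell/(\underline c\,q(n))\}^\theta$. If $r<1$, then (12) gives $\mu_{i,n}(x,r)\ge2K\ell r^{-2}\ge8L$. By Chernoff's bound and the independence of $X_n$ from earlier rounds,
$$P\big(\psi_n(X_n;K\ell)>r\big)\le\ell e^{-L}\le\delta/N.$$
A union bound over $n$ and Theorem 1(b) give the claim.

(c) For $\lambda\ge8\lambda_*$ let $r=C_2\zeta_n\lambda^{(p+1)\theta}$, with $C_2\ge1$ a large constant. Suppose $\Delta_i(x)\ge4\lambda r$. Then $\zeta_n\le r\le1/2$, so $q(n)\ge\frac12\zeta_n^{-(\nu+2)}$. For $C_2$ large enough, (12) gives
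$$\mu_{a,n}(x,r)\ge2K\ell(4\lambda)^{p+1}r^{-2}\qquad\text{for all }a.$$
By Chernoff's bound, (5) holds for all arms except with probability at most $\ell e^{-\lambda}$. Lemma 4 then gives $P(I_n=i\mid X_n=x)\lesssim\lambda^{-p}$.

For $\Delta_i(x)>0$, choose $\lambda$ so that $4\lambda r=\Delta_i(x)$. We obtain
$$P(I_n=i\mid X_n=x)\lesssim\Big(\frac{\zeta_n}{\Delta_i(x)}\Big)^\gamma,\qquad\gamma=\frac{p(\nu+2)}{p+\nu+3}.$$
If that $\lambda$ is below $8\lambda_*$, the bound is trivial. The condition on $p$ gives $\gamma>1+\nu\ge1+\alpha$.

Split into the events $0<\Delta_i(X_n)\le\zeta_n$ and $2^k\zeta_n<\Delta_i(X_n)\le2^{k+1}\zeta_n$, $k\ge0$. The margin condition yields
$$E\Delta_{I_n}(X_n)\lesssim\zeta_n^{1+\alpha}\Big(1+\sum_{k\ge0}2^{k(1+\alpha-\gamma)}\Big)\lesssim\zeta_n^{1+\alpha}.\qquad\square$$

*Proof of Corollary 2.* Let $s_n=n^{-1/\beta}$. The mean $\mu_{1,n}(x,r)$ is the integral over the $\rho$-ball of $(n-1-\lceil y_1^{-\beta}\rceil)_+$, and the other arms have means at least as large. The integrand is at most $n$ and vanishes for $y_1\le s_n$. For $n\ge8$, it is at least $n/4$ on the region $y_1\ge2^{1/\beta}s_n$.

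For large $n$, this region contains a cube of side $n^{-\theta/\kappa}$ within sup-norm distance $n^{-\theta/\kappa}+(2^{1/\beta}s_n-x_1)_+$ of $x$. That cube contributes at least $n^{2\theta}/4$ to the integral. Therefore
$$\bar\psi_n(x)\le2n^{-\theta}+(2^{1/\beta}s_n-x_1)_+^\kappa.$$
Integrating over $x$ and summing gives
$$\bar\Psi_N\lesssim\sum_{n\le N}\big(n^{-\theta}+n^{-(1+\kappa)/\beta}\big)\lesssim N^{1-\min\{\theta,(1+\kappa)/\beta\}}.$$

Conversely, for $n\le N$ we have $\bar\psi_n\gtrsim N^{-\theta}$ everywhere, and $\bar\psi_n(x)\ge(s_N/2)^\kappa$ when $x_1\le s_N/2$. The corresponding constant functions $g$ give $\bar\Psi_N\gtrsim N^{1-\theta}$ and $\bar\Psi_N\ge N(s_N/2)^{1+\kappa}$. Lemma 5 and Theorem 2 complete the proof. $\square$
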